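\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}

\begin{document}
\title{Non-Adaptive Group Testing with Monotone Tests of Any Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each of $n$ items is defective independently with probability $\delta\le 1/2$, where $d=\delta n\to\infty$. The defective set is to be found, with vanishing error probability, from noiseless non-adaptive tests. We allow each test to be an arbitrary monotone Boolean function of \emph{width} at most $u$, meaning that every positive outcome is already caused by at most $u$ defectives. Classical group tests have width $1$, and tests with threshold $u$ have width $u$. We prove that the optimal number of tests is
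\[
\Theta\Big(\min\big\{\,n,\ d\log(n/d)+d(\log n)^{1/u}\big\}\Big),
\]
with absolute constants, for all $u=u(n)$. The coefficient of $d\log_2(n/d)$ can be taken arbitrarily close to $1$, so width $2$ already attains the counting bound for $d=n^\beta$ and every $\beta\in(0,1)$. For constant $\delta$ we show that (i) $n-o(n)$ tests are necessary if the width is $o(\log\log n)$; (ii) this scale is the right one for $\delta\le 0.139$, where width $O(\log\log n)$ saves a constant fraction of the tests; and (iii) monotone tests on pools of size $O_\eps(\log n)$ come within $\eps n$ of the counting bound, whereas pools of size $o(\sqrt{\log n})$ require $n-o(n)$ tests.
\end{abstract}

\section{Introduction}

The first lower bound for any estimation problem with binary measurements is a count: $t$ measurements carry at most $t$ bits. For linear measurements over $\mathbb F_2$ the count is asymptotically exact. For non-linear measurements it can be far from the truth, and one would like to know which property of the measurements is responsible.

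Group testing is the standard place to ask this question; see the survey \cite{AJS}. Among $n$ items about $d=\delta n$ are defective, and a test reports whether a chosen pool contains a defective. The \emph{counting bound} asks for about $nH(\delta)$ tests, where $H$ is the binary entropy function. Four choices specify a version of the problem.
\begin{enumerate}
\item \textbf{Adaptivity.} All our tests are chosen before any outcome is seen.
\item \textbf{Prior and error.} Items are defective independently. The decoder must output the exact defective set, except with a probability that tends to zero.
\item \textbf{Sparsity.} We allow any $\delta=\delta(n)\le1/2$ with $d\to\infty$. Constant $\delta$ is the \emph{linear regime}.
\item \textbf{The tests.} A test may be any monotone function of the defective set, and different tests may use different functions. We grade tests by their \emph{width}, the largest size of a minimal set of defectives that makes the test positive. Width $1$ is the classical OR test. Width at most $u$ includes all threshold tests \cite{Dam} with thresholds up to $u$, on pools of any size.
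\end{enumerate}

For OR tests the answer is known. Agarwal, Jaggi and Mazumdar \cite{AJM} gave the first improvement on the counting bound in the linear regime. They proved that $n-o(n)$ tests are needed for $\delta\gtrsim0.347$, conjectured the same for every constant $\delta$, and proposed extending such impossibility results to other non-linear measurements, threshold tests among them. Aldridge \cite{Ald} proved their conjecture. Coja-Oghlan, Gebhard, Hahn-Klimroth and Loick \cite{CGHL} found the exact asymptotics for $d=n^\beta$; the counting bound is attained only for $\beta\le\ln2/(1+\ln2)\approx0.41$. Bay, Price and Scarlett \cite{BPS} covered the remaining sparsities and obtained $\Theta(\min\{n,d\log n\})$.

Much less is known for other tests. Cheng, Jaggi and Zhou \cite{CJZ} study tests whose outcome depends on the number of defectives in the pool. Van der Hofstad, M\"uller and Riddlesden \cite{HMR} analyze a fixed threshold, and their lower bound in the linear regime applies to a restricted class of designs. Tran, McMorrow and Scarlett \cite{TMS} let the designer select the thresholds. They point out that the correlation inequality behind the converses for OR tests no longer applies once a threshold is $2$ or more. At the other extreme, monotone tests of unrestricted width are the \emph{monotone encodings} of Moran, Naor and Segev \cite{MNS}. Alon and Hod \cite{AH} showed that $O(d\log(n/d))$ such tests identify every set of at most $d$ items.

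So monotonicity alone does not explain the extra cost of OR tests. We show that the cost is governed by the width, and we determine it up to constant factors. Table~\ref{tab} gives a summary.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Tests & Number of tests, any $\delta\le 1/2$ & Constant $\delta\le1/2$\\ \hline
Width $1$ & $\Theta(\min\{n,d\log n\})$ \cite{BPS} & $n$ \cite{Ald}\\ \hline
Unrestricted width & $\Theta(d\log(n/d))$ \cite{AH} & $(H(\delta)+o(1))n$ (Thm.~\ref{thm:linear})\\ \hline
Width $u$ & $\Theta(\min\{n,\,d\log(n/d)+d(\log n)^{1/u}\})$ & $n-o(n)$ if $u=o(\log\log n)$\\
 & (Thms.~\ref{thm:lower} and \ref{thm:upper}) & (Thm.~\ref{thm:indiv})\\ \hline
\end{tabular}
\caption{Optimal numbers of non-adaptive monotone tests for vanishing error.}
\label{tab}
\end{table}

\subsection{Our Contributions and Techniques}

Write $\Lambda=(\ln n)^{1/u}$. Theorem~\ref{thm:lower} shows that any design with at most $10^{-4}\min\{n,d\Lambda\}$ tests of width at most $u$ has error probability tending to $1$. Theorem~\ref{thm:upper} shows that $(1+\eps)d\log_2(n/d)+O_\eps(d\Lambda)$ such tests suffice. Together with the counting bound and individual testing, these give the formula in the abstract. Theorems~\ref{thm:pools}, \ref{thm:indiv} and \ref{thm:linear} give the finer statements for the linear regime. The upper bounds are information-theoretic; our decoders use exhaustive search.

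As in \cite{Ald,CGHL,BPS}, the converse looks for \emph{disguised} items, whose status affects no outcome. For OR tests, being disguised is an increasing event and Harris' inequality applies. For wider tests it is not: a test may ignore an item because it sees too many defectives, or because it sees too few. We get around this in three steps.
\begin{enumerate}
\item \textbf{Change the prevalence.} As the prevalence rises from $0$ to $1$, a monotone test changes its outcome at most once. With fewer tests than items, many items are therefore disguised at \emph{some} prevalence $p$.
\item \textbf{Restore monotonicity.} Couple the defective sets at prevalences $p$ and $\delta$ so that one contains the other. Given the first set, the event that an item is disguised at \emph{every} set between the two is monotone in the second set. Harris' inequality now applies.
\item \textbf{Bound the cost of each test.} The encoding argument used by Park and Pham \cite{PP} to prove the Kahn--Kalai conjecture bounds the number of items that still matter to a test. The bound is about $\delta^{-u}$, whatever the size of the pool.
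\end{enumerate}
An item is thus disguised with probability roughly $\exp(-\delta^{-u})$ or more. Comparing this with $1/n$ gives the critical prevalence $1/\Lambda$.

The construction has the same exponent for the following reason. Threshold tests count the defectives in a small cell unless the cell has $u$ or more of them. This overflow is rare, and it is itself a monotone event of width $u$. Overflows can therefore be located by classical group testing, so the factor $\log n$ is paid only on them. The cell counts then act as the syndrome of a sparse code, which corrects the few errors left by random tests at the counting bound.

Section~\ref{sec:lower} proves the converses and Section~\ref{sec:upper} gives the constructions. Section~\ref{sec:disc} compares the results with earlier bounds, and Section~\ref{sec:future} lists what remains open.

\section{Impossibility Results for Monotone Tests}\label{sec:lower}

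\subsection{Notation and Model}

We write $[n]=\{1,\dots,n\}$, $\log$ for the base-$2$ logarithm, and $S+i$, $S-i$ for $S\cup\{i\}$, $S\setminus\{i\}$. The law $\mu_p$ puts each element of a ground set into a random subset independently with probability $p$. The defective set is $X\sim\mu_\delta$ on $[n]$. Throughout,
\[
0<\delta\le 1/2,\qquad d=\delta n\to\infty,\qquad \Lambda=(\ln n)^{1/u},
\]
where $u\ge1$ is an integer. Parameters may depend on $n$ unless they are called fixed.

A \emph{test} is a function $f:2^{[n]}\to\{0,1\}$ with $f(S)\le f(T)$ whenever $S\subseteq T$. A \emph{minterm} of $f$ is a minimal set on which $f=1$. The \emph{width} of $f$ is the largest size of a minterm, and is $0$ if $f$ is constant. The \emph{pool} of $f$ is the union of its minterms, which is the set of items on which $f$ depends. A \emph{design} is a list of tests $f_1,\dots,f_t$, and the decoder sees $f_1(X),\dots,f_t(X)$.

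Fixing the status of some items turns a test into a test on the other items, without increasing its width or enlarging its pool. In particular we write $f_S(T)=f(S\cup T)$. The minterms of $f_S$ are disjoint from $S$.

Item $i$ is \emph{disguised at $S$} if $f_a(S+i)=f_a(S-i)$ for all $a$. For a design on $N$ items put
\[
h(p)=\frac1N\sum_{i}\Pr_{S\sim\mu_p}(i\text{ is disguised at }S).
\]

We use three classical facts.
\begin{itemize}
\item \emph{Harris' inequality} \cite{Har}. If events are all increasing or all decreasing, the $\mu_p$-probability of their intersection is at least the product of their probabilities.
\item \emph{The Margulis--Russo formula} \cite{Rus}. For monotone $f$,
\[
\frac{d}{dp}\mu_p(f=1)=\sum_i\mu_p\{S: f(S+i)\ne f(S-i)\}.
\]
\item \emph{The sunflower lemma} \cite{ER}. Among more than $u!\,(s-1)^u$ distinct sets of size at most $u$, there are $s$ whose pairwise intersections all equal one set, the \emph{core}. Their parts outside the core are called \emph{petals}.
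\end{itemize}

\subsection{Simple Converse Bounds}

A decoder is correct on at most $2^t$ sets. A set of size at least $d/2$ has probability at most $\delta^{d/2}$, and $|X|\ge d/2$ with probability $1-o(1)$. This gives a crude form of the counting bound:
\begin{equation}\label{eq:count}
t\le \tfrac14\, d\log(1/\delta)\quad\Longrightarrow\quad\text{the error probability tends to }1 .
\end{equation}

The next lemma converts disguised items into decoding errors. Its proof follows the pattern of \cite{CGHL,BPS} and is in Appendix~\ref{app:error}.

\begin{lemma}\label{lem:error}
Let $\delta\ge1/\ln n$, and take $t\le n$ tests whose pools have size at most $n^{0.01}$. Call an item \emph{frequent} if it lies in more than $n^{0.1}$ pools; there are at most $n^{0.91}$ such items. Suppose that, however the statuses of the frequent items are fixed, the resulting design on the other items has $h(\delta)\ge n^{-0.2}$. Then the error probability tends to $1$.
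\end{lemma}

This already settles the case of small pools.

\begin{theorem}\label{thm:pools}
Fix $\delta\in(0,1/2]$ and $\eps>0$. If $t\le(1-3\eps)n$ and all tests are monotone with pools of size at most $k=o(\sqrt{\log n})$, then the error probability tends to $1$.
\end{theorem}
\begin{proof}
Fix the frequent items. There remain $N\ge n-n^{0.91}$ items, and $t\le(1-2\eps)N$ for large $n$. Start from the empty set and add these items one at a time. At most $t$ of the steps change an outcome, so at least $2\eps N$ items are disguised at some set.

At most $\eps N$ items lie in more than $k/\eps$ pools. Hence, for at least $\eps N$ items, being disguised is a nonempty event that depends on at most $k^2/\eps$ items. Thus $h(\delta)\ge\eps\,\delta^{k^2/\eps}=n^{-o(1)}$, and Lemma~\ref{lem:error} applies.
\end{proof}

\subsection{The Cost of a Single Test}

A test of small width may have an enormous pool. However, few items still matter once a random set is known to be defective. The proof is the minimal-fragment encoding of Park and Pham \cite{PP}.

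\begin{lemma}\label{lem:frag}
Let $f$ have width at most $u$, and let $S\sim\mu_q$ with $0<q<1$. Put $\pi=\Pr(f(S)=1)$ and $\rho=(1-q)/q$. For every $z>0$,
\[
\E\sum_{T}|T|\,z^{|T|-1}\le \pi\, u\rho\,(1+\rho z)^{u-1},
\]
where $T$ runs over the minterms of $f_S$.
\end{lemma}
\begin{proof}
For each $V$ with $f(V)=1$, fix a minterm $M(V)\subseteq V$ of $f$. Let $T$ be a minterm of $f_S$, and let $V=S\cup T$. The set $M(V)\setminus S$ lies in $T$ and makes $f_S$ positive, so it equals $T$. In particular $T\subseteq M(V)$.

The pair $(S,T)$ is determined by $(V,T)$, and $\mu_q(S)=\mu_q(V)\rho^{|T|}$. Summing over $V$, the expected number of minterms of $f_S$ of size $j$ is at most $\pi\binom uj\rho^j$. Multiply by $jz^{j-1}$ and sum over $j$.
\end{proof}

\begin{lemma}\label{lem:cost}
Let $f$ be a test of width at most $u$ on a ground set $Z$, and let $S\sim\mu_q$ on $Z$ with $0<q<1$. Let $G_i$ be the event that $f_{S-i}$ does not depend on $i$. Then $G_i$ is increasing, and
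\[
\sum_{i\in Z:\ f(Z-i)=f(Z)}\ln\frac1{\Pr(G_i)}\le 3u\,q^{-u}.
\]
\end{lemma}
\begin{proof}
The event $G_i$ says that $f(V+i)=f(V-i)$ whenever $S-i\subseteq V\subseteq Z$, so it is increasing. If $f(Z)=0$, every $G_i$ is certain. Assume therefore that $f(Z)=1$, so that $\pi=\Pr(f(S)=1)>0$.

The event $G_i$ is independent of whether $i\in S$. If $G_i$ fails and $i\notin S$, then $i$ lies in a minterm of $f_S$. Lemma~\ref{lem:frag} with $z=1$ gives $(1-q)\sum_i(1-\Pr(G_i))\le\pi u(1-q)q^{-u}$, that is,
\begin{equation}\label{eq:relevant}
\sum_{i\in Z}\big(1-\Pr(G_i)\big)\le\pi\,u\,q^{-u}.
\end{equation}
Also, $G_i$ holds whenever $f(S-i)=1$.

Call $i$ \emph{heavy} if $\Pr(f(S-i)=1)<\pi/2$. For such $i$, the event $\{f(S)=1,\ f(S-i)=0\}$ has probability more than $\pi/2$. A given $S$ with $f(S)=1$ belongs to this event for at most $u$ items, because these items lie in every minterm inside $S$. So there are at most $2u$ heavy items. If a heavy item $i$ occurs in the sum, then some minterm avoids $i$, and $\Pr(G_i)\ge q^u$. The heavy items contribute at most $2u\ln(q^{-u})\le(2/e)\,uq^{-u}$.

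Every other item has $\Pr(G_i)\ge\pi/2$. Convexity of $-\ln$ on $[\pi/2,1]$ gives
\[
\ln\frac1{\Pr(G_i)}\le 2\ln(2/\pi)\,\big(1-\Pr(G_i)\big).
\]
By \eqref{eq:relevant}, these items contribute at most $2\pi\ln(2/\pi)\,uq^{-u}\le(4/e)\,uq^{-u}$. Finally, $6/e<3$.
\end{proof}

\subsection{Lower Bound on \texorpdfstring{$h(\delta)$}{h(delta)}}

The following estimate is the heart of the converse. It is not asymptotic, and it assumes nothing about the pools.

\begin{theorem}\label{thm:h}
Let $\delta\le1/2$ and $\eps>0$. Every design on $N$ items with $t\le(1-2\eps)N$ tests of width at most $u$ satisfies
\[
h(\delta)\ \ge\ \eps\,\exp\Big(-\frac{3u}{\eps\,\min\{\delta,\eps\}^{u}}\Big).
\]
\end{theorem}
\begin{proof}
By the Margulis--Russo formula and a union bound over the tests,
\[
N\int_0^1(1-h(p))\,dp\le\sum_{a}\int_0^1\frac{d}{dp}\mu_p(f_a=1)\,dp\le t .
\]
Hence $\int_\eps^1h(p)\,dp\ge\eps$, and we can choose $p\in(\eps,1)$ with $p\neq\delta$ and $h(p)\ge\eps$.

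Let $I$ be a uniformly random item, and let $Z\sim\mu_p$ on the other items. Let $A$ be the event that $I$ is disguised at $Z$, so that $\Pr(A)=h(p)\ge\eps$. We construct a set $S$, with law $\mu_\delta$ on the items other than $I$, and a function $L=L(I,Z)\ge0$, such that
\begin{equation}\label{eq:goal}
\Pr(I\text{ is disguised at }S\mid I,Z)\ge e^{-L}\ \text{ on }A,\qquad
\E[\mathbf 1_AL]\le 3u\min\{\delta,\eps\}^{-u}.
\end{equation}
Jensen's inequality then gives $h(\delta)\ge\Pr(A)\exp(-\E[L\mid A])$, which proves the theorem.

\medskip\noindent\emph{Case $p>\delta$.}
Form $S$ by keeping each element of $Z$ independently with probability $q=\delta/p$. Restrict all tests to subsets of $Z'=Z+I$, and let $G_{a,I}$ be the event of Lemma~\ref{lem:cost} for the restriction of $f_a$. These events are increasing in $S$. If all of them hold, then $I$ is disguised at $S$. By Harris' inequality, the first part of \eqref{eq:goal} holds with
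\[
L=\sum_a\ln\frac1{\Pr(G_{a,I}\mid I,Z)}\ \text{ on }A,\qquad L=0\ \text{ off }A .
\]
A pair $(I,Z')$ with $I\in Z'$ has probability $\mu_p(Z')/(pN)$. On $A$ we have $f_a(Z'-I)=f_a(Z')$ for every $a$. Applying Lemma~\ref{lem:cost} to each $Z'$ and each $a$ gives
\[
\E[\mathbf 1_AL]\le\frac{t}{pN}\cdot3u\Big(\frac p\delta\Big)^u\le 3u\,\delta^{-u}.
\]

\medskip\noindent\emph{Case $p<\delta$.}
Let $S=Z\cup W$, where $W\sim\mu_q$ is an independent subset of the items other than $I$, and $q=(\delta-p)/(1-p)\le1/2$. If $I$ is not disguised at $S$, then some $(f_a)_Z$ has a minterm $T\ni I$ with $T-I\subseteq W$. On $A$, every minterm of $(f_a)_Z$ that contains $I$ has size at least $2$.

The events $T-I\not\subseteq W$ are decreasing, and $1-y\ge e^{-2y}$ for $0\le y\le1/2$. By Harris' inequality, the first part of \eqref{eq:goal} holds with
\[
L=2\sum_a\ \sum_{\substack{T\text{ minterm of }(f_a)_Z\\ I\in T}}q^{|T|-1}.
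\]
A pair $(I,Z)$ with $I\notin Z$ has probability $\mu_p(Z)/((1-p)N)$. Apply Lemma~\ref{lem:frag} at density $p$ with $z=q$. Here $\rho=(1-p)/p$ and $1+\rho q=\delta/p$, so
\[
\E L\le\frac{2t}{(1-p)N}\,u\,\frac{1-p}{p}\Big(\frac\delta p\Big)^{u-1}\le 2u\,p^{-u}\le 2u\,\eps^{-u}.\qedhere
\]
\end{proof}

\subsection{General Designs}

To use Lemma~\ref{lem:error} we must first shrink the pools. We do so by replacing sunflowers with their cores, as in Razborov's approximation method \cite{Raz}.

\begin{theorem}\label{thm:indiv}
Let $\delta\le1/2$ and $0<\eps\le1/3$, and suppose that
\begin{equation}\label{eq:cond}
\frac{30\,u}{\eps\,\min\{\delta,\eps\}^{u}}\le\ln n .
\end{equation}
Then every design with $t\le(1-3\eps)n$ tests of width at most $u$ has error probability $1-o(1)$, uniformly in $\delta,\eps,u$. In particular, for fixed $\delta$ and $u=o(\log\log n)$, vanishing error requires $n-o(n)$ tests.
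\end{theorem}
\begin{proof}
Condition \eqref{eq:cond} gives $\eps\ge1/\ln n$, $\delta^u\ge1/\ln n$ and $u\le\log\ln n$. Put $s=\lceil\ln^3n\rceil$.

While some test has $s$ minterms that form a sunflower, modify it to be positive also on all supersets of the core. The width stays at most $u$ and the number of minterms drops, so each test is modified at most $(n+1)^u$ times. A modification changes the outcome at $X$ only if $X$ contains none of the $s$ disjoint petals. This has probability at most $(1-\delta^u)^s\le e^{-\ln^2n}$. Since $n(n+1)^ue^{-\ln^2n}\to0$, it suffices to prove the theorem for the modified design. By the sunflower lemma, its pools have size at most $u\cdot u!\,s^u=n^{o(1)}$.

Now fix the statuses of the frequent items in any way. There remain $N\ge n-n^{0.91}$ items, and $t\le(1-2\eps)N$ for large $n$. Theorem~\ref{thm:h} and \eqref{eq:cond} give $h(\delta)\ge\eps n^{-0.1}\ge n^{-0.2}$. Lemma~\ref{lem:error} completes the proof.
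\end{proof}

Smaller prevalences are handled by revealing non-defective items to the decoder. A reduction of this kind is used for OR tests in \cite{CGHL}.

\begin{theorem}\label{thm:lower}
Let $\delta\le1/2$, $d\to\infty$ and $u\ge1$. Every design with
\[
t\le10^{-4}\min\{n,\ d(\ln n)^{1/u}\}
\]
tests of width at most $u$ has error probability tending to $1$.
\end{theorem}
\begin{proof}
If $d\le\sqrt n$, then $\Lambda\le\ln n\le2\log(1/\delta)$. In this case, and also when $\Lambda\le2160$, the claim follows from \eqref{eq:count}.

Otherwise put $\delta_1=\max\{\delta,360/\Lambda\}\le1/2$. Generate $X$ by drawing $Z\sim\mu_{\delta/\delta_1}$ and keeping each element of $Z$ with probability $\delta_1$. Reveal $Z$ to the decoder. It now faces $t$ tests of width at most $u$ on $|Z|$ items of prevalence $\delta_1$. With probability $1-o(1)$,
\[
|Z|\ge\frac{d}{2\delta_1}=\frac12\min\Big\{n,\frac{d\Lambda}{360}\Big\}\ge\max\{2t,\sqrt n\}.
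\]
Take $\eps=1/6$. Since $\min\{\delta_1,\eps\}\ge360/\Lambda$, the left side of \eqref{eq:cond} is at most
\[
180\,u\,360^{-u}\ln n\le\tfrac12\ln n\le\ln|Z|.
\]
So Theorem~\ref{thm:indiv} applies to the population $Z$.
\end{proof}

\section{Achievability Results for Monotone Tests}\label{sec:upper}

The designs below are random, and error probabilities are averaged over the design. Some fixed design does at least as well as the average.

\subsection{Counting Defectives in Cells}

We use the following form of Gallager's distance bound for sparse codes \cite{Gal}. A proof is in Appendix~\ref{app:cells}.

\begin{lemma}\label{lem:cells}
For each integer $r\ge3$ there is $c_r\in(0,1)$ with the following property. For all $1\le m\le n$ there are $r$ partitions of $[n]$ into cells of size $m$ (each partition may have one smaller cell) such that every nonempty set of at most
\[
R=c_r\,n\,m^{-r/(r-2)}
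\]
items meets some cell in exactly one item.
\end{lemma}

Fix such partitions. The \emph{cell counts} of a set $x$ are the numbers $|x\cap Q|$, as $Q$ runs over all cells. Applying the lemma to a symmetric difference shows that
\begin{equation}\label{eq:dist}
x\ne x'\text{ have the same cell counts}\quad\Longrightarrow\quad |x|=|x'|\ \text{ and }\ |x\setminus x'|>R/2 .
\end{equation}

We next obtain all cell counts, including those above $u$, from tests of width $u$. The idea of passing unresolved items to a later layer through a monotone rule goes back to monotone encodings \cite{MNS,AH}.

\begin{lemma}\label{lem:counts}
Fix $r$, let $\delta m\le u\le d^{1/4}$, and put $\theta=\Pr(\mathrm{Bin}(m,\delta)\ge u-1)$. The cell counts of $X$ can be found with vanishing error from
\[
ru\lceil n/m\rceil+O\big(r(\theta d+d^{2/3})\ln n\big)
\]
non-adaptive tests of width at most $u$.
\end{lemma}
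\begin{proof}
For each cell $Q$ and each $j\le u$, test whether $|X\cap Q|\ge j$. Call $Q$ \emph{full} if $|X\cap Q|\ge u$. These tests identify the full cells and give the counts of all other cells.

For $i\in Q$, let $g_{i,Q}(X)=1$ if $i\in X$ and $Q$ is full, and $0$ otherwise. There are $rn$ of these functions. Each has width at most $u$, since its minterms are the $u$-subsets of $Q$ that contain $i$. The count of a full cell is $\sum_{i\in Q}g_{i,Q}(X)$, so it remains to learn which of the functions are positive.

In one partition, the number of positive functions has mean at most $\theta d$. It is a sum over cells of independent variables between $0$ and $|X\cap Q|$. Its variance is therefore at most $\sum_Q\delta|Q|(1+\delta|Q|)\le d(1+u)$. By Chebyshev's inequality, with probability $1-o(1)$ at most $D=\lceil r(\theta d+d^{2/3})\rceil$ functions are positive in all.

Treat the functions as the items of a classical group testing problem, and use the standard random design (see \cite{AJS}). That is, make $\lceil2e(D+1)\ln n\rceil$ tests, each the OR of a random subfamily containing every function independently with probability $1/(D+1)$. An OR of tests of width at most $u$ has width at most $u$.

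Declare a function negative exactly when it occurs in a negative test. Positive functions are never misclassified. For a given negative function, each test contains it and is negative with probability at least $1/(e(D+1))$. So it is misclassified with probability at most $n^{-2}$, and a union bound finishes the proof.
\end{proof}

\subsection{Random Tests at the Counting Bound}

Consider a population of $b$ items with $\delta b\to\infty$, and let $u\le(\delta b)^{1/4}$. Select each tuple in $[b]^u$ independently with probability $1-2^{-(\delta b)^{-u}}$. The \emph{random test} $f$ is positive on $x$ if $x$ contains all entries of some selected tuple. It has width at most $u$. For $u=1$ this is a Bernoulli pool; in general it is a variant of Talagrand's random monotone function \cite{Tal}.

Call $x$ \emph{typical} if $w=|x|$ satisfies $|w-\delta b|\le(\delta b)^{2/3}$. A set drawn from $\mu_\delta$ is typical with probability $1-o(1)$. Fix a typical $x$ and take $t$ independent random tests. For $1\le s\le w$, let $E_s$ be the expected number of sets $x'$ with $|x'|=w$ and $|x\setminus x'|=s$ that have the same $t$ outcomes as $x$.

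\begin{lemma}\label{lem:hash}
Write $v=w/s$. The following hold uniformly in $s$ and in typical $x$.
\begin{enumerate}
\item[(a)] With $g=\max\{1,\min\{u,v\}/2\}$ and $\tau=(1-o(1))\,t/(\delta b)$,
\[
E_s\le\big(8v^2\delta^{-1}2^{-\tau g}\big)^s .
\]
\item[(b)] If $\delta$ and $\eps>0$ are fixed, $u\to\infty$ and $t\ge(H(\delta)+\eps)b$, then eventually
\[
\sum_{s:\ v\le u^5}E_s\le2^{-\sqrt u/4}.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha=(w/(\delta b))^u=1+o(1)$ and $y=1-(1-1/v)^u$. Exactly $w^u$ tuples lie in $x'$, and $yw^u$ tuples lie in $x$ but not in $x'$. The same holds with $x$ and $x'$ exchanged. Hence
\[
\Pr(f(x)\ne f(x'))=2\cdot2^{-\alpha}(1-2^{-\alpha y})\ge(1-\eta)(1-2^{-y})
\]
for some nonnegative $\eta=o(1)$ that does not depend on $y$. Since $2^y-1\le y$,
\[
\Pr(f(x)=f(x'))\le2^{-y}\big(1+\eta(2^y-1)\big)\le2^{-(1-o(1))y}.
\]
Therefore
\begin{equation}\label{eq:Es}
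E_s\le\binom ws\binom{b-w}s2^{-(1-o(1))ty}.
\end{equation}
From $(1-1/v)^{u-1}\le1/(1+(u-1)/v)$ we get $y\ge u/(u+v-1)\ge g/v$. Thus $ty\ge(t/w)gs$. The product of the binomial coefficients is at most $(ev)^s(evb/w)^s\le(8v^2/\delta)^s$. This proves (a).

For (b), suppose first that $v\le\sqrt u$. Then $y\ge1-u^{-1/2}$, and the product of the binomial coefficients is at most $\binom bw\le2^{(H(\delta)+o(1))b}$. By \eqref{eq:Es}, these terms sum to at most $b\,2^{-\eps b/2}$.

If $\sqrt u<v\le u^5$, use (a). Here $g\ge\sqrt u/2$, and $\tau\ge1$ because $H(\delta)\ge2\delta$. So $E_s\le(8u^{10}\delta^{-1}2^{-\sqrt u/2})^s$. Adding the two ranges gives (b).
\end{proof}

\subsection{General Sparsity}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ there is a constant $C_\eps$ such that, whenever $\delta\le1/2$, $d\to\infty$ and $u\ge1$, some design with at most
\[
(1+\eps)\,d\log(n/d)+C_\eps\,d(\ln n)^{1/u}
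\]
tests of width at most $u$ has error probability tending to $0$.
\end{theorem}
\begin{proof}
It is enough to obtain the coefficient $1+O(\eps)$ in the first term. We begin with two reductions.

We may assume $u\le d^{1/4}$. Otherwise replace $u$ by $u'=\lfloor d^{1/4}\rfloor$. For large $d$,
\[
(\ln n)^{1/u'}\le(\ln d)^{1/u'}+(\ln(1/\delta))^{1/u'}\le3+\sqrt{\ln(1/\delta)},
\]
and $C_\eps$ times the right side is at most $\eps\log(1/\delta)+O_\eps(1)$. We may also assume $\delta\Lambda\le1/e$, since otherwise individual testing uses $n\le ed\Lambda$ tests.

\medskip\noindent\emph{The cell counts.}
Let $r=2+\lceil8/\eps\rceil$ and $m=\lfloor u/(e\delta\Lambda)\rfloor$. Then $1\le m\le u/\delta\le n$ and $u\lceil n/m\rceil\le4ed\Lambda$. Using $u^{u-1}/(u-1)!\le e^{u-1}$,
\[
\theta\le\frac{(\delta m)^{u-1}}{(u-1)!}\le\Lambda^{1-u},\qquad\text{so}\qquad\theta d\ln n\le d\Lambda .
\]
Also $d^{2/3}\ln n=o(d\log(1/\delta))$. By Lemma~\ref{lem:counts}, the cell counts cost $O_\eps(d\Lambda)+o(d\log(1/\delta))$ tests.

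\medskip\noindent\emph{The random tests.}
Add $\lceil(1+2\eps)d\log(1/\delta)+2Kd\rceil$ random tests on all $b=n$ items, where $K=K(\eps)$ is chosen below. For large $n$, Lemma~\ref{lem:hash}(a) holds with $\tau\ge(1+\eps)\log(1/\delta)+K$.

The decoder outputs a set that agrees with the cell counts and with these outcomes. Suppose that $X$ is typical. By \eqref{eq:dist}, a wrong set agrees with the counts and outcomes of $X$ with probability at most $\sum_{s>R/2}E_s$. For $s>R/2$,
\[
v\le\frac{4d}R\le\frac4{c_r}\,u^3\,\delta^{-2/(r-2)}\le\frac4{c_r}\,u^3\,\delta^{-\eps/4}.
\]
Put $z=\min\{u,v\}\ge1$. Then $v\le(4/c_r)z^3\delta^{-\eps/4}$, whichever of $u,v$ is smaller. Since $g\ge1$ and $g\ge z/2$,
\[
8v^2\delta^{-1}2^{-\tau g}\le8v^2\delta^{\eps}2^{-Kz/2}\le\frac{128}{c_r^2}\,z^6\,2^{-Kz/2}\,\delta^{\eps/2}\le\frac12\,\delta^{\eps/2},
\]
provided $K$ is large enough in terms of $c_r$. The error probability is thus at most
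\[
o(1)+\sum_{s>R/2}\big(\delta^{\eps/2}/2\big)^s .
\]
If $\delta\le1/\ln n$, the sum is at most $(\ln n)^{-\eps/2}$. Otherwise $R\ge c_rn(\delta/u)^3\ge c_rn^{1/4}/\ln^3n$, and the sum is at most $2^{1-R/2}$. Both bounds tend to $0$.
\end{proof}

\subsection{The Linear Regime}

For constant $\delta$, the same ingredients give explicit rates.

\begin{theorem}\label{thm:linear}
Fix $\delta\in(0,1/2]$ and $\eps>0$. There is a constant $\gamma$ such that vanishing error is achieved by
\begin{enumerate}
\item[(a)] at most $(H(\delta)+3\delta+\eps)n$ monotone tests of width at most $\gamma\ln\ln n$;
\item[(b)] at most $(H(\delta)+\eps)n$ monotone tests with pools of size at most $\gamma\ln n$.
\end{enumerate}
\end{theorem}
\begin{proof}
It is enough to prove both bounds with $O(\eps)$ in place of $\eps$. Use Lemma~\ref{lem:cells} with $r=3$, so that $R=c_3n/m^3$.

(a) Let $u=\lfloor\gamma\ln\ln n\rfloor$ and $m=\lfloor(u-1)/(\delta+\eps)\rfloor$. Hoeffding's inequality gives $\theta\le e^{-2\eps^2m}\le(\ln n)^{-2}$ if $\gamma$ is large. By Lemma~\ref{lem:counts}, the cell counts cost $(3\delta+3\eps+o(1))n$ tests.

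Add $\lceil(H(\delta)+\eps)n\rceil$ random tests on all items, and decode as in Theorem~\ref{thm:upper}. For $s>R/2$ we have $v=O(u^3)\le u^5$. Lemma~\ref{lem:hash}(b) shows that the error probability vanishes.

(b) Let $m=\lceil\eps^{-2}\ln n\rceil$. By Hoeffding's inequality, with probability $1-O(1/n)$ every cell $Q$ has a count within $\eps m$ of $\delta|Q|$. Test $|X\cap Q|\ge j$ for every cell and every integer $j$ in this window. This gives all cell counts from $(6\eps+o(1))n$ tests.

Inside each cell of the first partition, make $\lceil(H(\delta)+\eps)m\rceil$ random tests, with $b=m$ and $u=\lfloor(\delta m)^{1/4}\rfloor$. If there is a smaller cell, test its items individually. Decode each of these cells from its count and its own random tests. A cell is atypical with probability $e^{-\Omega(m^{1/3})}$. In a typical cell, $v\le w\le u^5$ for every $s$. By Lemma~\ref{lem:hash}(b), a cell is therefore decoded wrongly with probability $o(m^{-3})$.

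By Markov's inequality, with probability $1-o(1)$ the resulting estimate is within Hamming distance $R/2$ of $X$. By Lemma~\ref{lem:cells}, $X$ is then the only set within distance $R/2$ of the estimate that has the observed cell counts. All pools have size at most $m$.
\end{proof}

\section{Discussion and Comparison}\label{sec:disc}

Let $t^*$ be the least number of tests of width at most $u$ that achieves a fixed error probability in $(0,1)$. Theorems~\ref{thm:lower} and \ref{thm:upper}, the bound \eqref{eq:count} and individual testing give
\begin{equation}\label{eq:main}
t^*=\Theta\Big(\min\big\{n,\ d\log(n/d)+d(\ln n)^{1/u}\big\}\Big)
\end{equation}
for $\delta\le1/2$ and $d\to\infty$, with absolute constants. At $u=1$ this is the scaling found in \cite{BPS}, although \cite{Ald,CGHL,BPS} give sharper constants in that case. At $u\ge\ln\ln n$ it is the scaling of unrestricted monotone encodings \cite{AH}. Beyond that width, only a constant factor can be gained.

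\paragraph{When the counting bound is tight.}
Let $\delta\to0$, so that $nH(\delta)\sim d\log(n/d)$. If $\Lambda=o(\log(n/d))$, Theorem~\ref{thm:upper} attains the counting bound with leading constant $1$. If $\Lambda=\omega(\log(n/d))$, Theorem~\ref{thm:lower} shows that every design misses it by an unbounded factor. For $u=2$ the dividing line is $\log(n/d)\asymp\sqrt{\log n}$. Thus the loss that OR tests suffer for $d=n^\beta$ with $\beta>0.41$ disappears as soon as a test may also respond to chosen pairs of defectives.

\paragraph{When individual testing is nearly optimal.}
Fix $\eta\in(0,1)$ and a small constant $\delta$, and put $u^*=\ln\ln n/\ln(1/\delta)$. If $u\le(1-\eta)u^*$, Theorem~\ref{thm:indiv} with $\eps=\delta$ shows that $(1-3\delta)n$ tests are needed. If $u\ge(1+\eta)u^*$, Theorem~\ref{thm:upper} shows that $O(H(\delta)+\delta^{\eta/(1+\eta)})\,n$ tests suffice. So for small $\delta$, the number of tests per item falls from nearly $1$ to nearly $0$ around $u^*$. Moreover $H(\delta)+3\delta<1$ for $\delta\le0.139$. In this whole range, Theorem~\ref{thm:linear}(a) shows that $o(\log\log n)$ in Theorem~\ref{thm:indiv} cannot be replaced by $O(\log\log n)$.

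\paragraph{Threshold tests.}
Theorems~\ref{thm:indiv} and \ref{thm:lower} apply to all designs in the models of \cite{HMR,TMS} with thresholds at most $u$. They place no condition on pool sizes, item degrees or overlaps. Our constructions use tests that are not threshold tests, so we do not claim that \eqref{eq:main} is attained within those models.

\paragraph{The adaptivity gap.}
Adaptive OR tests find the defectives with $\Theta(d\log(n/d))$ tests \cite{AJS}. By \eqref{eq:main}, adaptivity saves a factor of order $\min\{1/H(\delta),\,1+\Lambda/\log(1/\delta)\}$ at width $u$.

\section{Future Work / Implications}\label{sec:future}

We have not determined the constant in front of $d\Lambda$ for any $u\ge2$, and we have not addressed efficient decoding or noisy outcomes.

Three questions remain in the linear regime. First, we do not know whether width $O(\log\log n)$ saves a constant fraction of the tests for every $\delta<1/2$. Second, we do not know whether some additive loss, such as the $3\delta n$ of Theorem~\ref{thm:linear}(a), is unavoidable at that width. Third, for fixed $\delta<1/2$, Theorems~\ref{thm:pools} and \ref{thm:linear}(b) place the critical \emph{pool size} between $\sqrt{\log n}$ and $\log n$, and the correct exponent is open.

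Theorem~\ref{thm:h} uses only monotonicity, the width and the product form of the prior. Its proof may therefore be useful for other monotone measurement models, for instance tests with several output levels.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:error}}\label{app:error}

Reveal the statuses of the frequent items to the decoder, and consider the resulting design on the other $N\ge n/2$ items. Since $h(\delta)\ge n^{-0.2}$, at least $n^{0.8}/4$ items are each disguised at $X$ with probability at least $n^{-0.2}/2$. Call them candidates.

Let $B_i$ consist of $i$ and all items that share a pool with $i$. Then $|B_i|\le n^{0.11}$, and $j\in B_i$ if and only if $i\in B_j$. So each $B_i$ meets $B_j$ for at most $n^{0.22}$ items $j$. A greedy choice gives a set $J$ of at least $n^{0.5}$ candidates whose sets $B_i$ are pairwise disjoint.

Whether $i\in J$ is disguised depends only on the items of $B_i-i$, which lie outside $J$. These events are independent. So with probability $1-o(1)$, at least $n^{0.25}$ items of $J$ are disguised.

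Now reveal the status of every item outside $J$. Each pool contains at most one item of $J$, so the outcomes do not depend on the statuses of the disguised items of $J$. Given everything the decoder knows, these statuses are still independent Bernoulli$(\delta)$ variables. The success probability is therefore at most $o(1)+(1-\delta)^{n^{0.25}}=o(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:cells}}\label{app:cells}

Apply $r$ independent uniformly random permutations to one partition with the required cell sizes. Take $c_r\le1/2$, and fix a set of $s\le R$ items, so that $2sm\le n$.

In one partition, expose the positions of these items in turn. Whatever has happened before, an item falls in a cell that already holds one of the earlier items with probability at most $sm/(n-s)\le2sm/n$. If no cell meets the set exactly once, this happens at least $s/2$ times. That has probability at most $2^s(2sm/n)^{s/2}=(8sm/n)^{s/2}$.

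The probability that some set fails in all $r$ partitions is thus at most
\[
\sum_{1\le s\le R}\Big(\frac{en}s\Big)^s\Big(\frac{8sm}n\Big)^{rs/2}
\le\sum_{s\ge1}\big(e\,8^{r/2}\,c_r^{(r-2)/2}\big)^s,
\]
which is less than $1$ if $c_r$ is small enough. \qed

\end{document}
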